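# Onset of TAP solutions and collapse of the spectral gap in Ising p–spin glasses with large p

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equations of Thouless, Anderson and Palmer (TAP) and the Glauber dynamics of the Gaussian Ising p–spin glass in zero field are studied for every sufficiently large fixed $p$. They are proved to have the same critical temperature $T_c(p)$, which is the zero of an explicit variational formula. With probability tending to one, for $T>T_c$ the paramagnetic solution is the only one and the spectral gap lies between $1-p^{-1/3}$ and $1$, while for $T<T_c$ the gap is exponentially small in the number $N$ of spins. The typical number $e^{N\alpha(T)+o(N)}$ of solutions is calculated in an interval around $T_c$. Contrary to an earlier prediction, $\alpha$ does not jump there but grows linearly from zero. For $p\to\infty$ one has $T_c\sim2\sqrt{2\ln2}\,p/\ln p$.

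## I. Introduction

The solutions of the TAP equations [1] are usually regarded as the metastable states of a mean–field spin glass. If this is right, the temperature at which the first nontrivial solution appears should be exactly the temperature at which the relaxation time ceases to be bounded.

Bray and Moore [2] calculated the average number of solutions in the Sherrington–Kirkpatrick (SK) model, and Rieger [3] extended the calculation to Ising p–spin interactions. Following one branch of the saddle point equations numerically, he concluded that the exponent $\alpha(T)$ jumps at a temperature $T_c(p)$ for all $p>2$, and that $T_c(p)$ tends to the critical temperature of the random energy model. He connected the onset with the dynamical freezing of Ref. [4], and conjectured that the average gives the typical number near $T_c$. Further saddle points were studied in [5]. Rigorous annealed counts for Ising models can be found in [6–8].

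For the spherical model, Barrat, Burioni and Mézard [9] found that TAP states trap the dynamics above the usual dynamical temperature. Ben Arous and Jagannath [10] proved for $p\ge4$ that the gap is exponentially small up to the temperature where these states disappear. They asked whether it is of order one beyond that temperature (their Question 4), and they expected a similar picture for Ising spins. For Ising spins a gap of order one is known for $\beta\le c\,(p^3\ln p)^{-1/2}$ [11,12], and exponentially slow mixing for $\beta\ge C\ln p/p$ and large $p$ [13]. In the SK model a gap has recently been obtained for all $\beta<1$ [14].

In this paper we show that the two thresholds coincide exactly for each sufficiently large fixed $p$, in zero field. At this temperature the gap drops from nearly $1$ to $e^{-cN}$. We also calculate the typical number of solutions near $T_c$. For these $p$ it is given by an annealed formula, as Rieger conjectured, but $\alpha$ is continuous and $T_c(p)$ diverges with $p$.

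The main step is to construct an approximate TAP solution from a slow eigenfunction. A Bochner identity turns the eigenfunction into a measure that nearly satisfies detailed balance, and shows that this measure cannot be paramagnetic. A pure component of it is then shown to satisfy the TAP equations, Onsager term included, although it depends on the couplings in an arbitrary way.

Several tools are borrowed. These are discrete Bochner identities [15] (applied to the SK model in [16]), nearly stationary measures [17], the pinning lemma [18], duplicate variables [19], the uniform concentration of TAP free energies [20], and the second moment method for critical points [21].

Section II formulates the problem. Section III counts the solutions and Section IV treats the relaxation. The theorem is stated and its proof completed in Section V, and it is discussed in Section VI. Three Gaussian calculations are deferred to the appendices.

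## II. TAP equations and Glauber dynamics

For $x\in[-1,1]^N$ let
$$H(x)=\Big(\frac{p!}{N^{p-1}}\Big)^{1/2}\sum_{i_1<\dots<i_p}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},$$
with independent standard Gaussians $g$. The Gibbs measure on $\{\pm1\}^N$ is $\mu\propto e^{\beta H}$. This is the model of [3] with $J^2=2$. Put $q=|m|^2/N$, and let $S(m)$ be the entropy of the product measure $\pi_m$ with mean $m$. The TAP functional and its gradient are
$$F_\beta(m)=\beta H(m)+S(m)+\tfrac12N\beta^2\big[1-q^p-pq^{p-1}(1-q)\big],$$
$$\nabla F_\beta(m)=\beta\nabla H(m)-\kappa m-\operatorname{artanh}m,\qquad \kappa=\beta^2p(p-1)q^{p-2}(1-q).\tag{1}$$
Let $N_s(\beta)$ be the number of zeros of (1) in $(-1,1)^N$, including $m=0$. We call $m$ a *$\zeta$–solution* if $|\nabla F_\beta(m)|\le\zeta\sqrt N$.

On the discrete cube, $\partial_i$ denotes the derivative of the multilinear extension. For a measure proportional to $e^V$, with average $\langle\cdot\rangle$, write
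$$b_i=\partial_iV,\quad t_i=\tanh b_i,\quad v_i=1-t_i^2,\quad c_i=1-\sigma_it_i,\quad\theta_{ij}=\partial_i\partial_jV.$$
Note that $v_i\le2c_i$. The heat–bath dynamics, which refreshes each spin at rate one, has generator $-\mathcal L$, where
$$\mathcal Lf=\sum_i(\sigma_i-t_i)\partial_if,\qquad\langle f'\mathcal Lf\rangle=\sum_i\langle v_i\,\partial_if\,\partial_if'\rangle.$$
Put $\mathcal E(f)=\langle f\mathcal Lf\rangle$. The gap $\gamma(\beta)$ is the smallest nonzero eigenvalue of $\mathcal L$ for $V=\beta H$. The test function $\sigma_1$ shows that $\gamma\le1$.

**Conventions.** We fix a large $p$, let $N\to\infty$, and set
$$\ell=\ln p,\quad r=\ell^{3/2}/p,\quad\rho=\ell^2/p,\quad\varepsilon=p^{-1/5},\quad\delta=p^{-1/23},\quad E_*=\sqrt{2\ln2}.$$
Constants $C$ are absolute. Constants $K,c>0$ may depend on $p$ and on fixed auxiliary parameters, but not on $N$. Both $A\lesssim B$ and $A=\tilde O(B)$ mean $|A|\le\ell^CB$ for large $N$. "With high probability" (w.h.p.) refers to events of probability tending to one on which all error terms are uniform. We argue along arbitrary sequences of samples from these events. Until the last step of Section V we assume $0<\beta\le\ell/p$.

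**The complexity.** Define
$$a_0=\min_{s>0}\frac{s}{\tanh^{p-1}s},\qquad\beta_0=\frac{a_0}{pE_*},\qquad\beta_\pm=(1\pm\varepsilon)\beta_0.$$
The minimizer solves $\sinh2s=2(p-1)s$. Hence $2a_0-\ell-\ln\ell\to1+\ln2$ as $p\to\infty$.

For a probability density $P$ on $\mathbb R$, let $q,u,u_2$ be the means of $\tanh^2y$, $y\tanh y$, $y^2$. For $\beta\in[\beta_-,\beta_+]$ put
$$\Phi_\beta=-\frac12\ln(2\pi\beta^2pq^{p-1})-\frac{u_2-u^2/q}{2\beta^2pq^{p-1}}-\frac{(u+\kappa q)^2}{2\beta^2p^2q^p}+\frac{\kappa(1-q)}2,$$
$$\Sigma(\beta)=\sup\Big\{\Phi_\beta-\int P\ln P\ :\ q>1-r,\ u>0.499\,\ell,\ u_2<\ell^2\Big\}.\tag{2}$$
This is a variational form of the $B=0$ expression of [3], restricted to the region where the solutions will be found. Let $\mathcal M$ be the set of $m=\tanh y$ for which the empirical distribution of the $y_i$ satisfies the constraints in (2).

**Uniform estimates.** For a vertex $\tau$ put
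$$E(\tau)=H(\tau)/N,\qquad M_\tau(x)=\tau\cdot x/N,\qquad d_\tau(x)=1-M_\tau(x)=|x-\tau|_1/N,$$
$$B_\tau=\{x\in[-1,1]^N:d_\tau(x)\le\rho\},\qquad H^\tau=H-H(\tau)M_\tau^p.$$
Let $\|w\|_x^2=|w|^2+p(x\cdot w)^2/N$ and $U=\{w:|w|\le1,\ |w|_1\le\sqrt{2\rho N}\}$. A vertex is *deep* if $E(\tau)\ge E_*-p^{-1/11}$. A function $H_0$ is *flat at $\tau$* if
$$|\nabla^kH_0(x)[w,\dots,w]|\le\delta\,p^{k/2}N^{1-k/2}\qquad(k=0,1,2;\ x\in B_\tau;\ w\in U).\tag{3}$$
Finally, define $\Psi\ge0$ by $\Psi(\sigma)^4=\sum_{ij}(|\partial_i\partial_jH(\sigma)|-p\ell/\sqrt N)_+^4$.

**Lemma 1.** *For a given $\tau$, $H$ is flat at $\tau$ w.h.p. Moreover, w.h.p. the following hold for all vertices $\sigma,\tau$ and all vectors $w,w_a$.*

*(a) $|\nabla^kH(\sigma)[w_1,\dots,w_k]|\le Cp^{k/2}N^{1-k/2}\prod_a\|w_a\|_\sigma$ for $k=1,2,3$, and $\|\nabla^3H(\sigma)[w,\cdot,\cdot]\|_F\le Cp^{3/2}\|w\|_\sigma$.*

*(b) On $[-1,1]^N$ one has $|\nabla H|\le p^2q^{(p-1)/2}\sqrt N$, and the multilinear form $\nabla^kH$ has norm at most $KN^{1-k/2}$ for $k\le3$.*

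*(c) For $x\in B_\tau$, the component of $\nabla H(x)$ orthogonal to $\tau$ has length $\lesssim\sqrt{pN}$, and $H(x)/N\le E_*q(x)^{p/2}+\tilde O(p^{-1/2})$.*

*(d) If $\tau$ is deep, then $H^\tau$ is flat at $\tau$.*

*(e) If $E(\sigma),E(\tau)\ge0.9E_*$, then $d_\tau(\sigma)\notin[1/p,2/p]$.*

*(f) $2^{-N}\sum_\sigma\exp[N(\Psi(\sigma)-1)_+^2/(Cp^2)]\le N$. In particular $\Psi\le K$.*

Let $\chi=\operatorname{diag}(1-m_i^2)$, and define $A(m)$ by $-\chi^{1/2}\nabla^2F\,\chi^{1/2}=I-A$. Thus
$$A=\chi^{1/2}\big(\beta\nabla^2H-\kappa I-2\kappa'(q)\,mm^T/N\big)\chi^{1/2}.$$
On $B_\tau$ we have $1-q\le2\rho$, so $\chi^{1/2}$ maps unit vectors into $U$. Also $\kappa\lesssim1/p$ and $\kappa'\lesssim1$ there. Suppose $H$ is replaced by a function $H_0$ that is flat at $\tau$, and call the resulting functional $F^0$. Then
$$\|A\|\lesssim\delta,\qquad\text{so that}\qquad\|A\|\le\tfrac12\ \text{ and }\ \nabla^2F^0\le-\tfrac12I\ \text{ on }B_\tau.\tag{4}$$

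A sequence of probability measures $\nu$ is *pure at $m$* if $\|\nu[(\sigma-m)(\sigma-m)^T]\|_F=o(N)$. Put $\mathcal F(\nu)=\beta\nu(H)-\sum_\sigma\nu(\sigma)\ln\nu(\sigma)$.

**Lemma 2.** *W.h.p. the following holds uniformly in $\beta$ and in $m$ with $1-q\le2\rho$. Every $\nu$ that is pure at $m$ satisfies $\mathcal F(\nu)\le F(m)+o(N)$, and some such $\nu$ satisfies $\mathcal F(\nu)\ge F(m)-o(N)$.*

**Lemma 3.** *W.h.p., uniformly in $\beta$ and in $m$ with $1-q\le2\rho$ and $\|A(m)\|\le1/2$,*
$$|\det\nabla^2F(m)|=e^{o(N)}\mathcal D(m),\qquad\mathcal D(m)=e^{N\kappa(1-q)/2}\prod_i(1-m_i^2)^{-1}.$$

The pinning lemma [18] states that, for any $\nu$ and $k$, one can condition on at most $k$ spins so that the conditional covariance matrices have mean squared Frobenius norm at most $CN^2/k$. Take $k=\lfloor\sqrt N\rfloor$. Then all but $o(1)$ of the weight is carried by components that are pure at their means $m^a$. If $\nu$ is supported in $B_\tau$ and $|y|\le K\sqrt N$, Lemma 2 gives
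$$\mathcal F(\nu)+\nu(y\cdot\sigma)\le\operatorname{Av}_a\big[F(m^a)+y\cdot m^a\big]+o(N).\tag{5}$$
Conversely, $d_\tau(\sigma)$ concentrates under a pure measure. So if $d_\tau(m)+c\le d\le\rho$, the Gibbs variational principle gives
$$\ln\sum_{d_\tau(\sigma)\le d}e^{\beta H(\sigma)+y\cdot\sigma}\ge F(m)+y\cdot m-o(N).\tag{6}$$

**A decomposition at every vertex.** The samples that are flat at $\tau$ and satisfy Lemmas 1–3 form a set of probability at least $1/2$. Let $\Omega(L)$ be the event that $g$ is within distance $L\sqrt N$ of this set for every $\tau$. Gaussian isoperimetry gives $\mathbb P(\Omega(L)^c)\le2^Ne^{-L^2N/2}$, so $\Omega(2)$ holds w.h.p. On $\Omega(L)$ we can write, for each $\tau$,
$$H=H_0+h,\qquad\nabla h(x)=\sqrt N\,\Gamma\,(x/\sqrt N)^{\otimes(p-1)},\qquad\|\Gamma\|_F\le pL,\quad\|\nabla^2h\|_F\le p^2L.\tag{7}$$
Here $\Gamma$ is an $N\times N^{p-1}$ matrix, and $H_0$ is flat at $\tau$ and satisfies Lemmas 1–3.

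## III. Number of TAP solutions

Call $m$ *polarized* if $1-q<r$. Then $d_\tau(m)<r$ for $\tau=\operatorname{sign}m$. A nonzero solution has $|m|\le\beta|\nabla H(m)|$. By Lemma 1(b) it satisfies $q^{(p-2)/2}\ge1/(p\ell)$, so it is polarized.

**Lemma 4.** *Let $\beta\le\beta_+$, and let $m$ be a polarized $\zeta$–solution with $\zeta\le1/p$. Then $\beta\ge(1-\varepsilon/2)\beta_0$, $m\in\mathcal M$, and $\tau=\operatorname{sign}m$ is deep.*

*Proof.* Put $y=\operatorname{artanh}m$, $s=\tau\cdot y/N$ and $M=M_\tau(m)$. By (1) and Lemma 1(c), $|y-s\tau|^2\lesssim N/p$. Hence $|y_i-s\tau_i|\le p^{-1/4}$ outside a fraction $\tilde O(p^{-1/2})$ of the sites. Let $\varphi\ge0$ be the contribution of the exceptional sites to $1-q$. Then
$$1-q=(1+\tilde O(p^{-1/4}))\cosh^{-2}s+\varphi.$$
Since $1-q<r$, this gives $s\ge\ell/2-\ln\ell$ and
$$q^{p/2}=(1+\tilde O(p^{-1/4}))\,e^{-p\varphi/2}\tanh^ps.$$

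The number $u=m\cdot y/N$ equals $sM+\tilde O(1/p)$. By (1) and homogeneity it also equals $\beta pH(m)/N+\tilde O(1/p)$. Lemma 1(c) now gives $s\le0.51\ell$ and $q^{p/2}\ge1/2$. It follows that $m\in\mathcal M$. With $\hat E=H(m)/(Nq^{p/2})$ we also obtain
$$(1-\tilde O(p^{-1/4}))\,a_0e^{p\varphi/2}\le\beta p\hat E,\qquad\hat E\le E_*+\tilde O(p^{-1/2}).$$
This yields the bound on $\beta$, as well as $\hat E\ge(1-2\varepsilon)E_*$ and $p\varphi\le4\varepsilon$.

Consequently
$$|m-M\tau|^2/N=q-M^2\le N^{-1}\sum_i(1-|m_i|)^2\lesssim\varepsilon/p.$$
Integrating Lemma 1(c) along the segment from $M\tau$ to $m$ gives $H(m)/N-M^pE(\tau)=\tilde O(\sqrt\varepsilon)$. Therefore $E(\tau)\ge E_*-\tilde O(p^{-1/10})$. ∎

The next lemma shows that slight cooling turns an approximate solution into an exact one and creates a barrier.

**Lemma 5.** *For each $\eta>0$ there are $\zeta,c>0$ with the following property. Let $\tau$ be deep, let $m$ be a $\zeta$–solution at $\beta$ with $d_\tau(m)\le r$, and let $\beta+\eta\le\beta'\le\ell/p$. Then there is an exact solution at $\beta'$ with $d_\tau\le2r$. There are also $d\le2r$ and $x_0$ such that*
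$$d_\tau(x_0)\le d-c,\qquad\max_{d_\tau(x)=d}F_{\beta'}(x)\le F_{\beta'}(x_0)-cN.\tag{8}$$

*Proof.* Write $F_\beta=G_\beta+\beta H(\tau)M_\tau^p$. By Lemma 1(d), $G_\beta$ satisfies (4). Let $x(\beta,s)$ maximize $G_\beta(x)+s\tau\cdot x$ on $B_\tau$, and put $M(\beta,s)=M_\tau(x(\beta,s))$. As long as $M>1-\rho$ the maximizer is an interior point, and
$$\nabla F_\beta(x(\beta,s))=f(\beta,s)\,\tau,\qquad f=\beta pE(\tau)M^{p-1}-s.$$
Implicit differentiation gives
$$\partial_sM=N^{-1}\tau^T\chi^{1/2}(I-A)^{-1}\chi^{1/2}\tau\in[\tfrac23(1-q),\,2(1-q)],$$
$$\partial_\beta M=N^{-1}\tau^T\chi^{1/2}(I-A)^{-1}\chi^{1/2}\big(\nabla H^\tau-2\kappa x/\beta\big)=\tilde O(\delta).$$
The last estimate uses $|\chi^{1/2}\tau|\le\sqrt{2\rho N}$ and, from (3), $|\chi^{1/2}\nabla H^\tau|\le\delta\sqrt{pN}$.

Take $s_0=\beta pE(\tau)M_\tau(m)^{p-1}$. Strong concavity gives $|x(\beta,s_0)-m|\le4\zeta\sqrt N$, so $|f(\beta,s_0)|\le K\zeta$. Increasing $s$ increases $M$, and moving $\beta$ to $\beta'$ changes $M$ by $\tilde O(\delta/p)$. Hence $M\ge1-2r$ for all $s\ge s_0$ and all intermediate temperatures. In this range $|\partial_sf|\le K$ and
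$$\partial_\beta f=pE(\tau)M^{p-1}(1+\tilde O(\delta))\ge c.$$
For small $\zeta$ it follows that $f(\beta',s_0)\ge c\eta/2$. Since $f(\beta',s)<0$ for large $s$, there is a zero of $f(\beta',\cdot)$, and it gives an exact solution.

Put $d=1-M(\beta',s_0)$. On the slice $d_\tau=d$ the maximum of $F_{\beta'}$ is attained at $x(\beta',s_0)$. Along the curve $x(\beta',s)$ we have $dF_{\beta'}/ds=Nf\,\partial_sM$. On an interval $[s_0,s_0+c']$ both $f$ and $\partial_sM$ are bounded below by a positive constant. For $\partial_sM$ this holds because $|\operatorname{artanh}x|\le K\sqrt N$ forces $1-q\ge c$. Take $x_0=x(\beta',s_0+c')$. ∎

**Proposition 6.** *On $[\beta_-,\beta_+]$ the difference quotients of $\Sigma$ lie between $c$ and $K$, and $\Sigma$ has a unique zero $\beta_c\in(\beta_-,\beta_+)$. For fixed $\beta$ in this interval, $N^{-1}\ln N_s(\beta)\to\max(\Sigma(\beta),0)$ in probability, and $N_s(\beta)=1$ w.h.p. if $\beta<\beta_c$. Also, w.h.p. there are two deep vertices at distance at least $\rho/2$.*

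*Proof.* We first examine the formula. Under the constraints in (2),
$$\beta\,\partial_\beta\Phi_\beta=-1+\frac{u_2-u^2/q}{\beta^2pq^{p-1}}+\frac{u^2-\kappa^2q^2}{\beta^2p^2q^p}+\kappa(1-q)\in[\tfrac13,K].$$
Indeed $u_2\ge u^2/q$, and the third term is at least $0.99\cdot2\ln2$. This proves the claim about difference quotients.

Let $s$ be the minimizer defining $a_0$. Take for $P$ the equal mixture of two Gaussians with means $\pm s$ and variance $\lambda=\beta^2p\tanh^{2p-2}s\lesssim1/p$. Up to factors $1+\tilde O(1/p)$ one has $1-q=\cosh^{-2}s$, $\beta^2pq^{p-1}=\lambda$, $u=s$, and
$$u_2-u^2/q\le\int(y-s\tanh y/\tanh s)^2P\le\lambda.$$
The entropy of $P$ is $\ln2+\frac12\ln(2\pi e\lambda)+O(1/p)$. Thus $\Sigma(\beta)\ge(1-\beta_0^2/\beta^2)\ln2-\tilde O(1/p)$, and $\Sigma(\beta_+)>0$.

*First moment.* Let $V_\zeta$ be the volume of the Euclidean ball of radius $\zeta\sqrt N$, and put
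$$X_\zeta=V_\zeta^{-1}\int_{\mathcal M}\mathbf 1\{|\nabla F(m)|\le\zeta\sqrt N\}\,\mathcal D(m)\,dm.$$
With $R=m\cdot m'/N$ we have, in operator norm,
$$\mathbb E\,\nabla H(m)\nabla H(m')^T=pR^{p-1}I+p(p-1)R^{p-2}m'm^T/N+O(K/N).\tag{9}$$
Insert the Gaussian density of $\nabla H(m)$ and substitute $m=\tanh y$. The integrand of $\mathbb EX_\zeta$ becomes $\exp N[\Phi_\beta+O(K\zeta)+o(1)]$, evaluated at the empirical moments of $y$.

Consider the set of $y$ whose three moments lie in a bounded open convex set. Its volume has exponential rate equal to the supremum of $-\int P\ln P$ over densities with moments in that set. The upper bound is subadditivity of entropy and the lower bound is the law of large numbers. Covering the constraint set by small such sets, we get
$$\mathbb EX_\zeta=\exp N[\Sigma(\beta)+O(K\zeta)+o(1)],\tag{10}$$
uniformly for $\zeta\le1/p$.

*Upper bound.* Apply (7) with $L=2$ and $\tau=\operatorname{sign}m$. The matrices $A$ of $H$ and of $H_0$ differ by at most $K$ in Frobenius norm, hence by at most $K\sqrt N$ in trace norm. By (4) and Lemma 3 for $H_0$, we get $|\det\nabla^2F|\le e^{o(N)}\mathcal D$ on $\mathcal M$.

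All nonzero solutions lie in $\mathcal M$ by Lemma 4. They are almost surely nondegenerate, since $\nabla F(m)$ is smooth and has a locally bounded density (Bulinskaya's lemma [22]). The change of variables formula near each solution therefore gives
$$N_s-1\le e^{o(N)}\liminf_{n\to\infty}X_{1/n}.$$
By Fatou's lemma, (10) and Markov's inequality, $N_s-1\le e^{N\Sigma+o(N)}$ w.h.p.

*Lower bound.* Let $\Sigma(\beta)>0$, and fix $\zeta$ so small that $\mathbb EX_\zeta\ge1$ for large $N$. We claim that on $\Omega(L)$ each $B_\tau$ contributes at most $e^{o(N)}$ to $X_\zeta$.

Indeed, $\nabla F=\nabla F^0+\beta\nabla h$, and $\nabla F^0$ is injective on $B_\tau$ with Jacobian $e^{o(N)}\mathcal D$. The matrix $\Gamma$ has boundedly many singular values above any fixed level. So for each $\xi>0$ the range of $\beta\nabla h$ is covered by boundedly many balls of radius $\xi\zeta\sqrt N$. The contribution of $B_\tau$ is thus at most $(1+\xi)^Ne^{o(N)}$, which proves the claim.

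Now let $m,m'\in\mathcal M$ with $m'\notin B_\tau\cup B_{-\tau}$, where $\tau=\operatorname{sign}m$. Then $|R|\le1-\rho/2$, while $q^p\ge e^{-2\ell^{3/2}}$ at both points. By (9), the joint covariance of the two gradients lies between $1-\xi_R$ and $1+\xi_R$ times its block diagonal part, with $\xi_R=e^{3\ell^{3/2}}|R|^{p-2}+o(1)$. At the relevant values, the quadratic forms in the Gaussian densities are at most $e^{3\ell^{3/2}}N$. Hence the probability that both points are $\zeta$–solutions exceeds the product of the two probabilities by at most the factor
$$\exp\big[Ne^{7\ell^{3/2}}|R|^{p-2}+o(N)\big]\le\exp[NR^2/4+o(N)].$$
The first moment integrand is invariant under sign changes of the coordinates of $m'$. The average of $e^{NR^2/4}$ over these changes is at most $\sqrt2$. Therefore
$$\mathbb E[X_\zeta^2\mathbf 1_{\Omega(L)}]\le e^{o(N)}\big[(\mathbb EX_\zeta)^2+\mathbb EX_\zeta\big].$$

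Deterministically $X_\zeta\le e^{KN}$, so for large $L$ the event $\Omega(L)$ carries at least half of $\mathbb EX_\zeta$. By the Paley–Zygmund inequality, $X_\zeta\mathbf 1_{\Omega(L)}\ge\mathbb EX_\zeta/4$ with probability $e^{-o(N)}$. On this event the claim lets us choose successively $e^{-o(N)}\mathbb EX_\zeta$ points $m^a\in\mathcal M$ that are $\zeta$–solutions, with $m^b\notin B_{\tau^a}$ for $a<b$. Here $\tau^a=\operatorname{sign}m^a$.

By isoperimetry, $g$ is w.h.p. within $o(\sqrt N)$ of this event. Changing $g$ to $g'$ changes $\nabla H$ by at most $p|g-g'|$. So w.h.p. there is such a family of $2\zeta$–solutions.

Lemma 4 now implies $\beta\ge(1-\varepsilon/2)\beta_0$. Since $\Sigma$ is strictly increasing, $\Sigma(\beta_-)<0$, and $\beta_c$ exists. Lemma 4 also shows that the $\tau^a$ are deep, and their mutual distances exceed $\rho-r$. For $\zeta$ small in terms of $\eta$, Lemma 5 gives a different exact solution at $\beta+\eta$ near each $\tau^a$. Since $\eta$ is arbitrary and $\Sigma$ is continuous, the lower bound follows. ∎

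## IV. Relaxation in the absence of TAP solutions

We measure the violation of detailed balance by
$$\Delta_V(\nu)=\frac1N\sum_i\sum_{\sigma_{-i}}\Big|\sum_{\sigma_i}\nu(\sigma)(\sigma_i-t_i)\Big|=\frac1N\sum_i\nu\big|\nu(\sigma_i\mid\sigma_{-i})-t_i\big|.$$
This is a sum over the edges of the cube. A sequence $\nu$ is *balanced* for $V$ if $\Delta_V(\nu)\to0$. Unless stated otherwise $V=\beta H$. The Cauchy–Schwarz inequality gives
$$|\nu(\mathcal Lf)|\le\sqrt{2N\Delta_V(\nu)}\,\max|\nabla f|.\tag{11}$$

The following properties are immediate from the definition.

- Replacing $V$ by $V'$ changes $\Delta$ by at most $N^{-1/2}\nu|\nabla V-\nabla V'|$.
- Conditioning on $k$ spins increases $\Delta$ on average by at most $2k/N$.
- Conditioning on the connected component of the support leaves $\Delta$ unchanged on average.
- Reweighting by $\psi\in[0,1]$, with $\nu(\psi)\ge c$ and $\max_{i,\sigma}|\partial_i\psi|=o(1)$, preserves balance.

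**Lemma 7.** *Let $V$ be defined on a cube of dimension at most $N$, with $\max_\sigma\|\theta(\sigma)\|$ smaller than a suitable absolute constant. Then for every vector $z\ne0$ and every probability measure $\lambda$,*
$$|\lambda(z\cdot\sigma)-\langle z\cdot\sigma\rangle|\le2|z|\sqrt{2N\Delta_V(\lambda)},\qquad\langle(z\cdot\sigma)^2\rangle-\langle z\cdot\sigma\rangle^2\ge\frac{\big(\sum_i\langle v_i\rangle z_i^2\big)^2}{2|z|^2}.$$

*Proof.* We have $\partial_it_j=v_j\theta_{ij}+O(v_j\theta_{ij}^2)$. So the matrix $(\partial_it_j)$ has norm at most $C\|\theta\|$, and $|\partial_it_j|\le Cc_j|\theta_{ij}|$.

Solve $\mathcal Lf=z\cdot\sigma-\langle z\cdot\sigma\rangle$ and put $w=\nabla f$. Differentiation gives
$$z_i=w_i+\mathcal Lw_i+\sum_{j\ne i}\partial_it_j\,(2\sigma_i\partial_jw_i-w_j).$$
Also $w\cdot\mathcal Lw=\frac12\mathcal L|w|^2+\sum_jc_j|\partial_jw|^2$. At a maximum of $|w|$ the first term is nonnegative, and the second absorbs the terms containing $\partial_jw_i$ at the cost of $C\|\theta\|^2|w|^2$. At that point $z\cdot w\ge(1-C\|\theta\|)|w|^2$. Thus $\max|w|\le2|z|$, and (11) gives the first inequality.

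For $f=z\cdot\sigma$ we have $\langle f\mathcal Lf\rangle=\sum_i\langle v_i\rangle z_i^2$ and
$$\langle(\mathcal Lf)^2\rangle=\sum_i\langle v_i\rangle z_i^2-\sum_{i\ne j}z_i\langle v_i\partial_it_j\rangle z_j\le2|z|^2.$$
Since $\langle\mathcal Lf\rangle=0$, the Cauchy–Schwarz inequality gives the second. ∎

**Proposition 8.** *Let $\nu$ be balanced, pure at its mean $m$, and supported in $\{d_\tau\le1/p\}$ for some vertex $\tau$. Then $m$ is within $o(\sqrt N)$ of a polarized $o(1)$–solution.*

*Proof.* By balance we may replace $m$ by $(\nu(t_i))_i$, which moves it by $o(\sqrt N)$. Jensen's inequality then gives $1-|m_i|\ge e^{-2\nu|b_i|}$. Hence $|\operatorname{artanh}m|\le K\sqrt N$.

*Removing $h$.* Use (7) with $L=2$, and put $\phi(x)=(x/\sqrt N)^{\otimes(p-1)}$. By purity, the overlaps $\sigma\cdot\sigma'/N$ and $\sigma\cdot m/N$ concentrate at $q$ under $\nu\otimes\nu$. So the second moment matrix of $\phi(\sigma)-\phi(m)$ has Frobenius norm $o(1)$. Since $\|\Gamma\|_F\le K$, we obtain $\nu|\nabla h(\sigma)-\nabla h(m)|^2=o(N)$. Thus $\nu$ is balanced for $\beta H_0+y\cdot\sigma$, where $y=\beta\nabla h(m)$.

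*A comparison measure.* Put $y'=-\nabla F^0(m)$. Let $\nu'$ be the Gibbs measure of $\beta H_0+y'\cdot\sigma$ on $\{d_\tau\le\rho/2\}$. By (4),
$$F^0(x)+y'\cdot x\le F^0(m)+y'\cdot m-|x-m|^2/4\qquad(x\in B_\tau).$$
Comparing (5) and (6) for $H_0$ shows that the components of $\nu'$ satisfy $\operatorname{Av}_a|m^a-m|^2=o(N)$. So $\nu'$ is pure at $m$. It therefore gives mass $o(1)$ to the boundary of its support, and it is balanced for $\beta H_0+y'\cdot\sigma$. The difference of the two fields is
$$z=y-y'=\nabla F(m),\qquad|z|\le K\sqrt N.$$

*Duplicate variables.* Sample $(\sigma,\sigma')$ from $\nu\otimes\nu'$ and condition on $x=(\sigma+\sigma')/2$. Let $D$ be the set of sites where the two configurations differ. Then $(\sigma,\sigma')=(x+s,x-s)$ with $s\in\{\pm1\}^D$. Let $\lambda_x$ be the conditional law of $s$, and put
$$W_\xi(s)=\beta H_0(x+s)+\beta H_0(x-s)+\xi\,z\cdot s,\qquad0\le\xi\le1.$$
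All points $x\pm s$ lie in $B_\tau$, and $|D|\le\rho N/2$. Flatness gives $\|\nabla^2W_\xi\|\le2\ell\delta$, so Lemma 7 applies.

Next, $\operatorname{Av}_x\Delta_{W_1}(\lambda_x)\to0$. To see this, fix $i,\sigma_{-i},\sigma'_{-i}$. Let $n,n'$ be the conditional means of $\sigma_i,\sigma_i'$, and let $b_i,b_i'$ be the local fields of the two potentials. The corresponding edge contributes $\nu(\sigma_{-i})\nu'(\sigma'_{-i})$ times
$$\tfrac14\big|(1+n)(1-n')(1-T)-(1-n)(1+n')(1+T)\big|,\qquad T=\tanh(b_i-b_i').$$
This vanishes at $n=\tanh b_i$, $n'=\tanh b_i'$, and it is Lipschitz in $n,n'$. The sum over edges is therefore at most a constant times the sum of the defects of $\nu$ and $\nu'$.

The means of $\nu$ and $\nu'$ differ by $o(\sqrt N)$, so $\operatorname{Av}_x\lambda_x(z\cdot s)=o(N)$. Since $W_0$ is even, the first part of Lemma 7 yields
$$\operatorname{Av}_x\int_0^1\operatorname{Var}_{W_\xi}(z\cdot s)\,d\xi=\operatorname{Av}_x\langle z\cdot s\rangle_{W_1}=o(N).$$
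Suppose that $\eta N$ sites of $D$ have $|z_i|\ge\eta$. Since $|\nabla W_\xi|\le K\sqrt N$, at least half of them have $v_i\ge c(\eta)$ in each configuration. The second part of Lemma 7 then bounds the variance below by $c'(\eta)N$. So for every $\eta>0$ this event has vanishing probability, and
$$\sum_i\Pr(i\in D)\min(z_i^2,1)=o(N).$$

Here $\Pr(i\in D)$ may be replaced by $(1-m_i^2)/2$. As $|\operatorname{artanh}m|\le K\sqrt N$, we conclude that $\sum_i\min(z_i^2,1)=o(N)$. Hence $m'=\tanh(\beta\nabla H(m)-\kappa m)$ satisfies $|m'-m|=o(\sqrt N)$. Lemma 1(b) gives $|\nabla F(m')|=o(\sqrt N)$, and $1-q(m')\le2/p+o(1)$. ∎

**Lemma 9.** *Let $\beta\le\beta_+$, and suppose that for some fixed $\zeta>0$ there is no polarized $\zeta$–solution. Then every balanced $\nu$ gives mass $1-o(1)$ to configurations with $|t|^2\lesssim N/p$.*

*Proof.* The numbers $\sigma_ib_i$ have empirical mean $a=\beta pE(\sigma)$. By Lemma 1(a) their empirical variance is at most $C\ell^2/p$. The function $x(1-\tanh x)$ has bounded second derivative, so
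$$\mathcal La=p\big[a(1-\tanh a)+O(\ell^2/p)\big].$$
Since $|\nabla a|^2\le K/N$, (11) gives $\nu[\psi(a)\mathcal La]\to0$ for every smooth $\psi$. The bracket is bounded away from zero, with constant sign, near each of the intervals $(-\infty,-p^{-1/2}]$ and $[p^{-1/2},\ell/2-\ln\ell]$. These intervals therefore carry mass $o(1)$.

If $|a|\le p^{-1/2}$, then $|t|^2\le|b|^2\lesssim N/p$. If $a\ge\ell/2-\ln\ell$, then $E(\sigma)\ge0.99E_*$.

Suppose the second case has mass at least $c$ along a subsequence. Reweight $\nu$ by a smooth cutoff in $E$, supported in $\{E\ge0.9E_*\}$. By Lemma 1(e), the connected components of this set have diameter less than $1/p$. Condition on the component and apply the pinning lemma. One of the resulting measures satisfies the hypotheses of Proposition 8, which is a contradiction. ∎

It remains to exclude slow modes in the paramagnetic region. There $\|\theta\|$ can be of order $\ell$ or larger, so a pointwise curvature bound fails. We use instead that $\theta$ is homogeneous of high degree, and therefore oscillates rapidly.

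**Proposition 10.** *Under the hypotheses of Lemma 9, $\gamma(\beta)\ge1-\tilde O(p^{-1/2})$.*

*Proof.* Let $\mathcal Lf=\gamma f$ with $\mathcal E(f)=1$. Put
$$\phi_i=(\sigma_i-t_i)\partial_if,\qquad\omega_i=(\sigma_i+t_i)\phi_i=v_i\partial_if.$$
Then $\langle|\phi|^2\rangle=1$ and $\langle(\sum_i\phi_i)^2\rangle=\gamma\le1$.

*A Bochner identity.* For $i\ne j$ write $b_i=x+\theta_{ij}\sigma_j$, $b_j=y+\theta_{ij}\sigma_i$ and $T=\tanh\theta_{ij}$. Define
$$Y_{ij}=(1+T\sigma_i\sigma_j)(1+T\sigma_j\tanh x)(1+T\sigma_i\tanh y)(1+T\tanh x\tanh y)(1+2T^2).$$
As a function of $\sigma_i,\sigma_j$, the product $\mu c_ic_j$ is proportional to $e^{-\theta_{ij}\sigma_i\sigma_j}/(\cosh b_i\cosh b_j)$. So $\mu c_ic_jY_{ij}$ does not depend on these two spins. Summing over them gives
$$Q:=\sum_{i\ne j}\langle Y_{ij}\phi_i\phi_j\rangle=\sum_{i\ne j}\langle c_ic_jY_{ij}(\partial_i\partial_jf)^2\rangle\ge0.$$
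Now insert $\tanh x=t_i-\theta_{ij}\sigma_jv_i+O(\theta_{ij}^2)$, and similarly for $y$. The factor $1+2T^2$ cancels the two terms $-\theta_{ij}^2$, and we find
$$Y_{ij}-1=\theta_{ij}(\sigma_i+t_i)(\sigma_j+t_j)+O(Z_{ij}),\qquad Z_{ij}=\theta_{ij}^2\big(|t_i|+|t_j|+\min(|\theta_{ij}|,1)\big).$$
For $|\theta_{ij}|\ge1$ this holds because $Y_{ij}$ is bounded. Therefore
$$\gamma\ge1+Q-\langle\omega^T\theta\omega\rangle-C\langle\|Z\|_F|\phi|^2\rangle.\tag{12}$$
Splitting $|\theta_{ij}|$ at the level $\beta p\ell/\sqrt N$ gives
$$\|Z\|_F\lesssim|t|/\sqrt N+\beta^2\Psi^2+o(1).\tag{13}$$
Both $\|Z\|_F$ and $\|\theta\|$ are at most $K$. So (12) implies $Q\le K$.

*The measure $\nu=|\phi|^2\mu$ is balanced.* Put $w_i=\sigma_i\phi_i=c_i\partial_if$, and let $\sigma^j$ be $\sigma$ with spin $j$ flipped. For $j\ne i$,
$$\partial_jw_i=c_i(\sigma^j)\,\partial_i\partial_jf+(\partial_jc_i)\,\partial_if.$$
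Since $|\theta_{ij}|\le K$, we have $c_i(\sigma^j)\le Kc_i$, $|\partial_jc_i|\le K|\theta_{ij}|c_i$ and $Y_{ij}\ge1/K$. The term $j=i$ of $\mathcal E(w_i)$ is at most $\langle w_i^2\rangle$. Hence
$$\mathcal E(|\phi|)\le\sum_i\mathcal E(w_i)\le K(Q+1)\le K'.$$
The Cauchy–Schwarz inequality on each edge gives $\Delta(\nu)\le C(\mathcal E(|\phi|)/N)^{1/2}\to0$.

*The error term.* Lemma 9 gives $\nu|t|^2\lesssim N/p$. The entropy of $\nu$ is at least the sum of the conditional entropies of $\sigma_i$ given $\sigma_{-i}$. So the relative entropy of $\nu$ with respect to the uniform measure is at most $\nu|t|^2+2N\Delta(\nu)\lesssim N/p$. The entropy inequality and Lemma 1(f) give $\nu(\Psi^2)\lesssim p$. By (13), the last term of (12) is $\tilde O(p^{-1/2})$.

*Two bounds on $\omega$.* We have $\sigma\cdot\omega=\mathcal Lf+\sum_i\sigma_it_i\phi_i$. Therefore
$$\langle\|\omega\|_\sigma^2\rangle\le4+2p\,\nu|t|^2/N+o(1)\lesssim1.\tag{14}$$
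Put $\mathcal E(\omega)=\sum_i\mathcal E(\omega_i)$, and note that $\partial_i\omega_i=0$. Where $|\theta_{ij}|\le1$, the product rule used above gives, now with absolute constants,
$$v_j(\partial_j\omega_i)^2\le Cc_ic_jY_{ij}(\partial_i\partial_jf)^2+C\theta_{ij}^2\omega_i^2.$$
The event $|\theta_{ij}|>1$ does not depend on $\sigma_j$. On it we bound the conditional variance $v_j(\partial_j\omega_i)^2$ by the conditional mean of $\theta_{ij}^2\omega_i^2$.

Lemma 1(a) and $\theta\sigma=(p-1)b$ give $\sum_j\theta_{ij}^2\le C\ell^2+p^2b_i^2/N$. Moreover $\langle b_i^2\omega_i^2\rangle\le\langle\phi_i^2\rangle$, because $b_i^2v_i\le1$. Altogether
$$\mathcal E(\omega)\lesssim1+Q.\tag{15}$$

*The main term.* Homogeneity gives $(p-2)\theta=\mathcal L\theta+\sum_kt_k\partial_k\theta$. Integrating by parts,
$$(p-2)\langle\omega^T\theta\omega\rangle=2\sum_k\big\langle v_k(\omega-\sigma_k\partial_k\omega)^T(\partial_k\theta)\,\partial_k\omega\big\rangle+\beta\big\langle\nabla^3H[t,\omega,\omega]\big\rangle.$$
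Since $\|\partial_k\theta\|\le K/\sqrt N$, the part that is quadratic in $\partial_k\omega$ is $o(1)$. By the Frobenius bound in Lemma 1(a), the rest of the sum is at most $C\beta p^{3/2}\langle\|\omega\|_\sigma^2\rangle^{1/2}\mathcal E(\omega)^{1/2}$ in modulus.

On the set in Lemma 9 we have $\|t\|_\sigma\lesssim\sqrt N$, so there $\beta\nabla^3H[t,\omega,\omega]\lesssim\beta p^{3/2}\|\omega\|_\sigma^2$. Elsewhere this quantity is at most $K|\phi|^2$, and it contributes $o(1)$. Since $\beta\sqrt p\lesssim p^{-1/2}$, (14) and (15) give
$$\langle\omega^T\theta\omega\rangle\lesssim p^{-1/2}(1+\sqrt Q).$$
Inserting this into (12) and minimizing over $Q\ge0$ proves the proposition. ∎

## V. Results

**Theorem.** *There is $p_0$ such that the following holds for every fixed $p\ge p_0$. The function $\Sigma$ in (2) has a unique zero $\beta_c=1/T_c$ in $(\beta_-,\beta_+)$, and as $p\to\infty$*
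$$\beta_c=\frac{\ln p+\ln\ln p+1+\ln2+o(1)}{2p\sqrt{2\ln2}}.$$

*(i) For every $\eta>0$, w.h.p. and simultaneously for all $0<\beta\le\beta_c-\eta$, the only solution of the TAP equations is $m=0$, and*
$$1-p^{-1/3}\le\gamma(\beta)\le1.$$

*(ii) For every $\eta>0$ there is $c>0$ such that, w.h.p. and simultaneously for all $\beta\ge\beta_c+\eta$,*
$$\gamma(\beta)\le e^{-cN}.$$

*(iii) For every fixed $\beta\le\beta_+$, $N^{-1}\ln N_s(\beta)$ converges in probability to a limit $\alpha$. One has $\alpha=0$ for $\beta\le\beta_c$. For $\beta_c\le\beta\le\beta_+$ one has $\alpha=\Sigma(\beta)$, and*
$$c\,(\beta-\beta_c)\le\alpha\le K(\beta-\beta_c)$$
*with positive constants depending only on $p$.*

*Proof.* The statements about $\beta_c$ follow from Proposition 6 and the expansion of $a_0$. We may assume that $\eta$ is small.

(i) By Proposition 6, w.h.p. there is no nonzero solution at $\beta_c-\eta/2$. By Lemmas 4 and 5 there is then a fixed $\zeta>0$ such that no polarized $\zeta$–solution exists at any $\beta\le\beta_c-\eta$. In particular $N_s(\beta)=1$. Proposition 10 applies along every sequence of such $\beta$ and gives the bound on the gap.

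(iii) This follows from (i) and Proposition 6.

(ii) Let $B=\{\sigma:d_\tau(\sigma)\le d\}$ and $\partial B=\{\sigma:|d_\tau(\sigma)-d|\le2/N\}$. The test function $\mathbf 1_B$ gives
$$\gamma\le\frac{2N\mu(\partial B)}{\min(\mu(B),\mu(B^c))}.\tag{16}$$

First let $\beta_c+\eta\le\beta\le\ell/p$. W.h.p. there is a nonzero solution at $\beta_c+\eta/2$. Lemmas 4 and 5 supply $\tau,d,x_0$ satisfying (8) at $\beta$. Apply (5) to the Gibbs measure on $\partial B$, and apply (6) at $x_0$. This gives $\mu(\partial B)\le e^{-cN+o(N)}\mu(B)$. The partition function of $B$ is at most $e^{N\tilde O(1/p)}$, whereas the total partition function is at least $2^N$ by Jensen's inequality. So $\mu(B)\le1/2$, and (16) gives the claim.

Now let $\beta\ge\ell/p$. Take two deep vertices $\tau,\tau'$ at distance at least $\rho/2$, and take $d=1/(5p)$. Then $\tau\in B$ and $\tau'\notin B$. On $\partial B$, flatness of $H^\tau$ gives $E(\sigma)\le e^{-1/5}E(\tau)+\delta+o(1)$. This is at least $0.2$ below both $E(\tau)$ and $E(\tau')$. Also $|\partial B|\le\exp[N(\ell+4)/(10p)]$. Hence (16) gives
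$$\gamma\le2N\exp\big[N(\ell+4)/(10p)-0.2\beta N\big]\le e^{-cN}.\qquad∎$$

By the standard relations between gap and mixing time, the dynamics mixes from every initial configuration in $O(N^2)$ single–spin updates for $T>T_c$. For $T<T_c$ it needs exponentially many updates from the worst initial configuration.

## VI. Discussion

For large $p$ the onset of TAP solutions has an exact dynamical meaning. Above $T_c$ the gap is nearly that of free spins, and it stays so as $T\downarrow T_c$ when $N\to\infty$ is taken first. The transition is therefore discontinuous, but the quantity that jumps is the gap. The exponent $\alpha$ leaves zero linearly, because the first solutions sit near configurations whose energy is close to that of the ground state, and the number of those that can support a solution grows gradually on cooling.

The jump of $\alpha$ and the finite limit of $T_c(p)$ reported in [3] thus do not describe the total number of solutions at large $p$. That calculation followed a single saddle point branch, and it left open the existence of others. The temperature $T_c$ also lies far above the temperature of order $\sqrt{p/\ln p}$ at which the equilibrium dynamics is predicted to freeze [4,23]. The traps that close the gap at $T_c$ have exponentially small Gibbs weight.

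We have not tried to make $p_0$ explicit, and the proof says nothing about small values such as $p=3$. It also leaves open the behavior of the gap at $T=T_c$, and it gives the formula for $\alpha$ only for $\beta\le\beta_+$.

## Appendix A

Here we prove Lemma 1. The field $H$ arises from $N^{-(p-1)/2}\langle G,x^{\otimes p}\rangle$, with $G$ a standard Gaussian tensor, by projecting $G$ orthogonally onto the symmetric tensors that vanish on all diagonals. So the variance of any linear functional of $H$ is at most its value for the covariance $N(x\cdot x'/N)^p$. On bounded vectors the two covariances differ by $O(K)$. Differentiation gives, for $x\in[-1,1]^N$ and $k\le3$,
$$\operatorname{Var}\nabla^kH(x)[w_1,\dots,w_k]\le Cp^kN^{1-k}\prod_a\|w_a\|_x^2.\tag{A1}$$

(a) The first bound follows from (A1) by a union bound over $\sigma$ and over nets of size $C^N$. For fixed $w$ with $\|w\|_\sigma=1$, the Frobenius norm has mean at most $Cp^{3/2}$ and is $K/N$–Lipschitz in $g$. The same union bound applies to it.

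(b) Nets of mesh $1/(2p)$ in each of the $p$ arguments show that the projected tensor has injective norm at most $C\sqrt{Np\ell}$. Both bounds follow.

*Flatness.* Splitting a standard Gaussian vector at the level $\ell$ shows that $U$ has Gaussian width $\lesssim\sqrt{N/p}$. We have $B_\tau-\tau\subset\sqrt{2\rho N}\,U$. For $x\in B_\tau$ we have $\|\cdot\|_x\lesssim\|\cdot\|_\tau$, and $\|w\|_\tau\lesssim1$ on $U$. By (A1), the process $p^{-k/2}N^{k/2-1}\nabla^kH(x)[w,\dots,w]$ has standard deviation $\lesssim N^{-1/2}$. Its increments have standard deviation
$$\lesssim N^{-1/2}\big(\|w-w'\|_\tau+\sqrt{p/N}\,\|x-x'\|_\tau\big).$$
Let $\Lambda$ be the supremum of its modulus over $k\le2$, $x\in B_\tau$ and $w\in U$. The Sudakov–Fernique inequality and Gaussian concentration give
$$\mathbb E\Lambda\lesssim p^{-1/2},\qquad\mathbb P(\Lambda>\mathbb E\Lambda+\ell^C\xi)\le e^{-N\xi^2}.\tag{A2}$$
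This proves flatness at a given $\tau$.

(c) For the first bound, write $\nabla H(x)=\pi_x(\nabla H)$. Apply (a) to $w\perp\tau$, using $\pi_x|\sigma-\tau|^2\le2\rho N$. For the second, consider the supremum of $H$ over $\{x\in B_\tau:q^{p/2}\le j/p\}$ for $j=1,\dots,p$. Its mean is $\lesssim Np^{-1/2}$ by (A2), and the variances are at most $N(j/p)^2$. Concentration and a union bound over $\tau$ and $j$ give the claim.

(d) Subtract from $H$ its regression on $H(\tau)$. The remainder is independent of $H(\tau)$, and it still satisfies (A2). It differs from $H^\tau$ by $o(1)$ in the seminorm $\Lambda$. The expected number of deep vertices is at most $\exp(2Np^{-1/11})$. Take $\xi=2p^{-1/22}$ in (A2).

(e) At these distances $\operatorname{Var}(H(\sigma)+H(\tau))\le2N(1+e^{-1})$. A given pair therefore has probability at most $e^{-0.8N}$. The number of pairs is at most $2^Ne^{N\tilde O(1/p)}$.

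(f) The entries of $\nabla^2H(\sigma)$ have variance at most $p^2/N$, so $\mathbb E\Psi\le1$. For a symmetric matrix $B$,
$$\operatorname{Var}\operatorname{tr}(B\nabla^2H(\sigma))\le C\Big[\frac{p^2\|B\|_F^2}N+\frac{p^3|B\sigma|^2}{N^2}+\frac{p^4(\sigma^TB\sigma)^2}{N^3}\Big].$$
If the entrywise $4/3$–norm of $B$ is at most one, then $\|B\|_F\le1$, $|B\sigma|^2\le\sqrt N$ and $(\sigma^TB\sigma)^2\le N$. Now $\Psi$ is the entrywise $4$–norm distance from $\nabla^2H(\sigma)$ to a fixed box. By duality it is $Cp/\sqrt N$–Lipschitz in $g$. Concentration bounds the expectation of each exponential in (f) by $2$, and Markov's inequality finishes the proof. ∎

## Appendix B

Here we prove Lemma 2, adapting the concentration argument of [20]. For $\xi>0$ put
$$\mathcal P_\xi(m)=\{\nu:\|\nu[(\sigma-m)(\sigma-m)^T]\|_F\le\xi N\},\qquad X(m)=\sup_{\nu\in\mathcal P_\xi(m)}\mathcal F(\nu)-\beta H(m).$$
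It suffices to show that w.h.p. $X(m)=F(m)-\beta H(m)+No_\xi(1)$ uniformly, where $o_\xi(1)\to0$ as $\xi\to0$. One then lets $\xi\to0$ slowly with $N$.

Both sides are $KN$–Lipschitz in $\beta$, so we may fix $\beta$. If $|m-m'|_\infty\le\xi$, then $\mathcal P_\xi(m)\subset\mathcal P_{C\xi}(m')$. So we may restrict $m$ to a grid of mesh $\xi/C$ in $[-1+\xi/C,1-\xi/C]^N$, with $1-q\le3\rho$.

For $\nu\in\mathcal P_\xi(m)$, the overlaps $\sigma\cdot\sigma'/N$ and $\sigma\cdot m/N$ are within $C\sqrt\xi$ of $q$ in $L^2$. Hence $\operatorname{Var}(\nu(H)-H(m))\le K\sqrt\xi N$, and $X(m)$ is $(K\sqrt\xi N)^{1/2}$–Lipschitz in $g$. The grid has at most $(C/\xi)^N$ points, and $\sqrt\xi\ln(1/\xi)\to0$. By concentration it remains only to evaluate $X(m)$ in probability for one $m$ at a time.

Put $\tilde H(\sigma)=H(\sigma)-H(m)-\nabla H(m)\cdot(\sigma-m)$. For $\nu\in\mathcal P_\xi(m)$,
$$\mathcal F(\nu)-\beta H(m)-S(m)=\beta\nu(\tilde H)-\mathrm{KL}(\nu|\pi_m)+No_\xi(1).\tag{B1}$$
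Let $x=(\sigma-m)\cdot(\sigma'-m)/N$ and $k(x)=(q+x)^p-q^p-pq^{p-1}x$. Then
$$\mathbb E\tilde H(\sigma)\tilde H(\sigma')=Nk(x)+O\big(K(1+|m\cdot(\sigma-m)|+|m\cdot(\sigma'-m)|)\big).$$
The Onsager term of $F$ is $N\beta^2k(1-q)/2$.

For the upper bound, the Gibbs variational principle gives
$$\beta\nu(\tilde H)-\mathrm{KL}(\nu|\pi_m)\le\tfrac12\beta^2\nu(\operatorname{Var}\tilde H)+\ln\pi_m\big(e^{\beta\tilde H-\beta^2\operatorname{Var}\tilde H/2}\big).$$
The first term is the Onsager term up to $No_\xi(1)$. The argument of the logarithm has mean one, so the second term is at most $\ln N$ w.h.p.

For the lower bound let $Z=\pi_m\big(e^{\beta\tilde H}\mathbf 1\{|m\cdot(\sigma-m)|\le N^{2/3}\}\big)$. Then $\ln\mathbb EZ$ is the Onsager term up to $o(N)$. On this band $|x|\le1-q+o(1)$ and $\beta^2k(x)\le\ell^2x^2/2+o(1)$. For $0\le a\le4\rho$, Bernstein's inequality gives
$$\pi_m^{\otimes2}(|x|\ge a)\le2\exp[-Na^2/(20\rho)]\le2e^{-N\ell^2a^2}.$$
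So the pairs with $|x|\ge a$ contribute at most $(\mathbb EZ)^2e^{-N\ell^2a^2/2+o(N)}$ to $\mathbb EZ^2$.

Taking $a=0$, the Paley–Zygmund inequality and the concentration of $\ln Z$ give $\ln Z=\ln\mathbb EZ+o(N)$ w.h.p. Taking $a=\xi/2$, Markov's inequality shows that the Gibbs measure associated with $Z$ belongs to $\mathcal P_\xi(m)$ w.h.p. Inserting it into (B1) proves the lower bound. ∎

## Appendix C

Here we prove Lemma 3. The value of the determinant is the one found in [2,3]; see also [6]. Let $\psi$ be a bounded Lipschitz function that equals $\ln(1-x)$ on $[-1/2,1/2]$. By the Hoffman–Wielandt inequality, $\operatorname{tr}\psi(A)$ is $C\sqrt N$–Lipschitz in the Frobenius norm of $A$, and hence $K$–Lipschitz in $g$. Deviations of size $N^{3/4}$ have probability at most $2e^{-cN^{3/2}}$. A net in $(m,\beta)$ of mesh $N^{-10}$ has size $e^{O(N\ln N)}$. By Lemma 1(b) it therefore suffices to calculate $\mathbb E\operatorname{tr}\psi(A)$.

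Put $\lambda_0=\beta^2p(p-1)q^{p-2}\le\ell^2$. The entries of $\beta\nabla^2H(m)$ above the diagonal have variance $\lambda_0/N+O(K/N^2)$. Their covariances are $O(K/N^2)$ if they share an index and $O(K/N^3)$ otherwise. Taking the square root of the covariance matrix couples this Hessian to $\sqrt{\lambda_0}\,W$ with mean squared Frobenius error $O(K)$. Here $W$ is a Gaussian Wigner matrix with zero diagonal and variances $1/N$. This error and the rank one term in $A$ change $\mathbb E\operatorname{tr}\psi(A)$ by $O(K\sqrt N)$.

For $0\le\lambda\le\lambda_0$ define
$$A_\lambda=\chi^{1/2}\big(\sqrt\lambda\,W-\lambda(1-q)I\big)\chi^{1/2},\qquad\mathcal R=\chi^{1/2}(I-A_\lambda)^{-1}\chi^{1/2}.$$
The width estimate of Appendix A gives $\max_\lambda\|A_\lambda\|\le1/4$ outside an event of probability $e^{-cN}$. Below, all expectations include a Lipschitz cutoff that equals one where this bound holds and vanishes where the norm exceeds $1/2$. The cutoff produces exponentially small errors.

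Put $n=N^{-1}\mathbb E\operatorname{tr}\mathcal R$, so that $0\le n\le2(1-q)$. As in Pastur's argument [24], Gaussian integration by parts and the concentration of $N^{-1}\operatorname{tr}\mathcal R$ give
$$\mathbb E(W\mathcal R)_{ii}=\sqrt\lambda\,\big(n\,\mathbb E\mathcal R_{ii}+o(1)\big).$$
Since $\mathcal R^{-1}=\chi^{-1}+\lambda(1-q)I-\sqrt\lambda\,W$, it follows that
$$\mathbb E\mathcal R_{ii}=\frac{\chi_{ii}}{1+\lambda\chi_{ii}(1-q-n)}+o(1).$$
Averaging over $i$ gives $|n-(1-q)|\le2\lambda(1-q)\,|n-(1-q)|+o(1)$. As $\lambda(1-q)\lesssim1/p$, we get $n=1-q+o(1)$. Consequently
$$\frac1N\frac{d}{d\lambda}\mathbb E\ln\det(I-A_\lambda)=(1-q)n-\frac{n^2}2+o(1)=\frac{(1-q)^2}2+o(1).$$
Integration from $0$ to $\lambda_0$ gives $\kappa(1-q)/2+o(1)$, as required. ∎
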